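\documentclass[a4paper,10pt]{llncs}

\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb}

\newcommand{\F}{\mathbb{F}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\wt}{\mathrm{wt}}
\newcommand{\supp}{\mathrm{supp}}

\title{Combinatorial metrics: lengthenings and a stable MacWilliams extension theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We prove that every combinatorial metric space $\F_q^n$ embeds, linearly and isometrically, into a longer one in which all weight-preserving linear maps between codes of the original space extend to isometries that permute the coordinates. For a fixed field and bounded diameter, a length exponential in $n$ is sufficient. Exponential length is necessary for almost all coverings, even among those of diameter two.
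\end{abstract}

\section{Introduction}

For the Hamming metric, a weight-preserving linear map between two codes is always the restriction of a linear isometry of the ambient space \cite{macwilliams}. For the combinatorial metrics of Gabidulin \cite{gabidulin}, this MacWilliams Extension Property (MEP) is rare. Pinheiro, Machado and Firer \cite{pmf} showed that it forces all basic sets to have the same size and that, among unconnected coverings, it leaves only the Hamming metric and the partitions into two equal blocks. Xu, Kan and Han \cite{xkh} later found that it can fail even for the connected coverings conjectured in \cite{pmf} to satisfy it. Failures are also well documented for additive codes \cite{dyshko} and for the rank metric \cite{gorla}.

In these works the ambient space is fixed. However, one may append check symbols to the words of $\F_q^n$ and choose a covering of the enlarged set of coordinates so that no distance changes. This suggests a question: \emph{does a local equivalence of codes always become a global one in a longer combinatorial metric space?} We show that it does, for every covering and every finite field. A single lengthening serves for all local equivalences of $\F_q^n$, and the extensions are permutations of coordinates. If the diameter is $\delta$, the length is at most $c(q,\delta)q^{(\delta+1)n}$, where $c(q,\delta)$ is a (very large) constant.

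Two earlier results are close to ours. D'Oliveira and Firer \cite{doliveira} embed any binary weighted space linearly into a Hamming space, where MacWilliams' theorem applies. Their embedding preserves the order of the weights, but it is not an isometry. Solecki \cite{solecki} and Vershik \cite{vershik}, following Hrushovski \cite{hrushovski} and Herwig and Lascar \cite{hl}, embed any finite metric space isometrically into a finite one where its partial isometries extend. Their theorem provides no linear structure, and the general results of \cite{hkn2}, which allow relations and unary functions, do not cover vector addition. We obtain linearity and exact distances together. In particular, we prove the analogue of the Solecki--Vershik theorem for vector spaces over a finite field, which to our knowledge is new.

Section \ref{prel} introduces lengthenings and shows that, for $q\geq3$, appending zeros is not enough when basic sets overlap. Section \ref{lifts} contains the graph-theoretic tool we need. In Section \ref{ext} we construct the lengthening and prove the extension theorems. In Section \ref{length} we prove that its exponential length cannot be avoided.

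\section{Preliminaries}\label{prel}

Let $\cF$ be a \emph{covering} of $[n]=\{1,\ldots,n\}$, that is, a family of subsets, called \emph{basic sets}, whose union is $[n]$. The \emph{combinatorial weight} $\wt_\cF(x)$ of $x\in\F_q^n$ is the least number of basic sets needed to cover $\supp(x)$. A basic set properly contained in another one is \emph{redundant}. Deleting such sets does not change the weight, and we always do so. We write $GL(n,\cF)_q$ for the group of linear isometries and $e_i$ for the unit vectors. A permutation $g$ of the coordinates defines a linear map $T_g$ by $(T_gx)_i=x_{g(i)}$, which is an isometry if $g$ preserves $\cF$.

It will be convenient to allow other weights. A \emph{semiweight} on a finite-dimensional $\F_q$-space $V$ is a function $w:V\to\mathbb{R}_{\geq0}$ such that
\[
w(0)=0,\qquad w(\alpha x)=w(x)\ \text{ for }\alpha\neq0,\qquad w(x+y)\leq w(x)+w(y).
\]
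It is a \emph{weight} if it vanishes only at $0$, and its largest value is its \emph{diameter}. An integer-valued weight is \emph{projective} \cite{gs} if each vector of weight $r$ is a sum of $r$ vectors of weight one. Combinatorial weights and the rank weight are projective. A \emph{local equivalence} of $(V,w)$ is a weight-preserving linear bijection $t$ between two subspaces (codes) of $V$. We denote its domain by $\cC_t$.

\begin{definition}
A \emph{lengthening} of $(V,w)$, of length $N$, consists of a covering $\cF'$ of $[N]$ and a linear map $\iota:V\to\F_q^N$ with $\wt_{\cF'}(\iota(x))=w(x)$ for all $x\in V$. It is \emph{extending} if for every local equivalence $t$ of $(V,w)$ there is $T\in GL(N,\cF')_q$ such that
\[
T(\iota(x))=\iota(t(x))\quad\text{for all }x\in\cC_t.
\]
A lengthening of a covering $\cF$ of $[n]$ is a lengthening of $(\F_q^n,\wt_\cF)$.
\end{definition}

\begin{example}[$2$-burst Metric]\label{burst}
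Let $\cF=\{\{1,2\},\{2,3\}\}$. The local equivalence $e_1\mapsto e_2$ has no extension $T\in GL(3,\cF)_q$, because $e_1+e_3$ has weight two, whereas $e_2+T(e_3)$ would have weight at most one. Now take the lengthening given by $\iota(x)=(x,0)$ and
\[
\cF'=\{\{1,2\},\{2,3\},\{3,4\},\{4,1\}\}.
\]
Here the cyclic shift is an isometry which extends this local equivalence.
\end{example}

For $q\geq3$, no number of appended zeros takes care of all the local equivalences in Example \ref{burst}.

\begin{proposition}
Let $q\geq3$. If $\cF$ has an extending lengthening of the form $\iota(x)=(x,0,\ldots,0)$, then $\cF$ is a partition.
\end{proposition}

\begin{proof}
Let $B=\{z\in\F_q^N:\wt_{\cF'}(z)\leq1\}$, and let $i\neq j$ lie in a common basic set of $\cF$. The local equivalence $e_i\mapsto e_i+e_j$ extends, so $B$ contains as many affine lines of direction $e_i+e_j$ as of direction $e_i$. A line of either direction has exactly one point with $z_i=1$, and the line of direction $e_i$ through any such point of $B$ lies in $B$. Hence the same holds for the direction $e_i+e_j$.

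Let $i\in A\in\cF'$ and $\alpha\notin\{0,-1\}$. If $j\notin A$, the vector $\sum_{l\in A}e_l+\alpha(e_i+e_j)\in B$ has support $A\cup\{j\}$, which makes $A$ redundant. So $j\in A$.

Finally, suppose that $A_1,A_2\in\cF$ share a point. A basic set of $\cF'$ containing $A_1$ must then contain $A_2$. Thus $A_1\cup A_2$ supports a vector of $\cF$-weight one, and $A_1=A_2$. \qed
\end{proof}

\section{Lifts of Graphs}\label{lifts}

In this section we show that, in a suitable lift of a graph, any $k$ vertices of one component behave as the leaves of a tree. This is a variant of the theorems of Ash \cite{ash} and Herwig and Lascar \cite{hl}, and we include a proof to keep the paper self-contained. It combines homology lifts, used in this context by Auinger \cite{auinger}, with the unwinding of cycles from \cite{hkn1} and of cliques from \cite{ho}.

Graphs are finite and may have loops and parallel edges. Each edge is oriented, but walks may use it in either direction. A \emph{lift} of a graph $\Lambda$ is given by a finite nonempty set $S$, the \emph{fibre}, and a permutation $\pi_a$ of $S$ for each edge $a$. Its vertices are the pairs $(u,s)$ with $u$ a vertex of $\Lambda$ and $s\in S$. For each edge $a$ from $u$ to $u'$ and each $s\in S$, it has an edge $(a,s)$ from $(u,s)$ to $(u',\pi_a(s))$, said to lie \emph{over} $a$. The \emph{degree} of the lift is $|S|$, and $p$ denotes the projection onto $\Lambda$. A walk lifts uniquely once its first vertex is lifted, and a lift of a lift is a lift.

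An edge $a$ of $\Lambda$ \emph{separates} two vertices of a lift if every walk between them uses an edge over $a$. The \emph{parity lift} of a graph with edge set $E$ has fibre $\F_2^E$, and $\pi_a$ adds $1$ to the coordinate $a$.

\begin{lemma}\label{parity}
If $z,z'$ lie in one component of the parity lift of $\Lambda$, then $p(z)$ and $p(z')$ are joined by a walk all of whose edges separate $z$ from $z'$.
\end{lemma}

\begin{proof}
Let $E_0$ be the support of the difference of the fibre coordinates of $z$ and $z'$. For any walk from $z$ to $z'$, it is the set of edges used an odd number of times by the projected walk. So its edges separate $z$ from $z'$. If $p(z)=p(z')$, take the empty walk. Otherwise, $p(z)$ and $p(z')$ are the only vertices of odd degree in $E_0$, so they lie in the same component of $E_0$. \qed
\end{proof}

Consider an indexed family of nonempty subgraphs. In its \emph{intersection graph}, two indices are adjacent when the corresponding subgraphs \emph{meet}, that is, share a vertex. We call the family \emph{acyclic} if the intersection graph is chordal (it has no induced cycle of length at least four) and every pairwise meeting subfamily has a common vertex.

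\begin{lemma}\label{unwind}
Let $\Delta_1,\ldots,\Delta_m$ be a family of nonempty subgraphs of $\Gamma$ which is not acyclic. There is a lift $\Gamma'$ of degree at most $m!$ with the following property. If each $\Delta'_j$ is a nonempty connected subgraph of $\Gamma'$ projecting into $\Delta_j$, then there are $i,j$ such that $\Delta_i$ meets $\Delta_j$, but $\Delta_i'$ does not meet $\Delta'_j$.
\end{lemma}

\begin{proof}
Suppose first that $\Delta_1,\ldots,\Delta_r$ form an induced cycle, with $r\geq4$. Take the fibre $\F_2$. Let $\pi_a$ add $1$ if $a$ is an edge of $\Delta_1$ with exactly one end in $\Delta_2$, and be the identity otherwise. An edge of the first kind is not in $\Delta_2$. Nor is it in $\Delta_j$ for $3\leq j\leq r$, since it has an end in $\Delta_1\cap\Delta_2$. Hence, for $2\leq j\leq r$, the fibre coordinate has a constant value $c_j$ on $\Delta'_j$. On the vertices $(u,s)$ of $\Delta_1'$, the quantity $s+\mathbf{1}_{\Delta_2}(u)$ has a constant value $c_1$. If all cyclically consecutive $\Delta'_j$ met, we would have $c_2=c_3=\cdots=c_r=c_1$, because $\Delta_r$ does not meet $\Delta_2$, and also $c_1=c_2+1$. This is impossible.

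Suppose now that $\Delta_1,\ldots,\Delta_r$ meet pairwise and have no common vertex. For each vertex $u$, choose an injection $\rho_u$ from $J(u)=\{j\leq r:u\in\Delta_j\}$ into $[r-1]$. For each edge $a$ from $u$ to $u'$, choose a permutation $\tau_a$ of $[r-1]$ with $\tau_a\circ\rho_{u'}=\rho_u$ on $J(u)\cap J(u')$. Take as fibre the symmetric group on $[r-1]$, with $\pi_a(s)=s\circ\tau_a$. Then $s(\rho_u(j))\in[r-1]$ is constant on the vertices $(u,s)$ of $\Delta'_j$. Two of these $r$ constants coincide. Since each $s\circ\rho_u$ is injective, the two corresponding subgraphs do not meet. \qed
\end{proof}

\begin{proposition}\label{tree}
For every graph $\Lambda$ and every $k\geq2$ there is a lift $\Lambda^*$ with the following property. Given vertices $z_1,\ldots,z_k$ in one component of $\Lambda^*$, there are a tree $\Theta$ with set of leaves $[k]$ and a map $h$ from its nodes to the vertices of $\Lambda$ such that:
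\begin{enumerate}
\item $h(i)=p(z_i)$ for every $i\in[k]$;
\item if an edge $\{\theta,\theta'\}$ of $\Theta$ splits the leaves into $I$ and $[k]\setminus I$, then $h(\theta)$ and $h(\theta')$ are joined by a walk each of whose edges separates $z_i$ from $z_j$ for all $i\in I$ and $j\notin I$.
\end{enumerate}
\end{proposition}

\begin{proof}
Put $m=\binom k2$ and $D=(m!)^{m^2}$. Let $\Lambda_1$ be the parity lift of $\Lambda$. List the finitely many lifts of $\Lambda_1$ with a fibre $[d]$, $d\leq D$. Let $\Lambda_2$ be the lift of $\Lambda_1$ whose fibre is the product, over this list, of the symmetric groups of the fibres, each edge acting by left multiplication by its tuple of permutations. Then a walk of $\Lambda_1$ with a closed lift in $\Lambda_2$ has only closed lifts in every lift of degree at most $D$. Let $\Lambda^*$ be the parity lift of $\Lambda_2$.

Let $z_1,\ldots,z_k$ be given, let $z_i'$ be their images in $\Lambda_2$, and let $E_{ij}$ be the set of edges of $\Lambda$ separating $z_i$ from $z_j$. By Lemma \ref{parity} applied to $\Lambda_2$, the vertices $z_i'$ and $z_j'$ are joined by a walk lying over $E_{ij}$.

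Let $\Gamma$ be a lift of $\Lambda_1$ of degree at most $D$, with a base vertex over the image of $z_1$. Project a walk starting at $z_1'$ to $\Lambda_1$, and lift it to $\Gamma$ from the base vertex. By the choice of $\Lambda_2$, this defines a map of graphs from the component of $z'_1$ to $\Gamma$, compatible with the projections. Let $z_i^\Gamma$ be the image of $z_i'$. In the spanning subgraph of $\Gamma$ formed by the edges over $E_{ij}$, the vertices $z_i^\Gamma$ and $z_j^\Gamma$ belong to the same component, which we call $\Delta_{ij}(\Gamma)$.

Start with $\Gamma=\Lambda_1$. As long as the family of the $m$ subgraphs $\Delta_{ij}(\Gamma)$ is not acyclic, replace $\Gamma$ by the lift $\Gamma'$ of Lemma \ref{unwind}, with a base vertex over the previous one. Since $\Delta_{ij}(\Gamma')$ is connected and projects into $\Delta_{ij}(\Gamma)$, the intersection graph loses an edge and gains none. So there are fewer than $m^2$ steps, the degree never exceeds $D$, and we reach a lift $\Gamma$ for which the family $\Delta_{ij}=\Delta_{ij}(\Gamma)$ is acyclic.

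The maximal cliques of a chordal graph can be arranged as the nodes of a tree, so that those containing any given vertex form a subtree \cite{gavril}. Take such a tree for the intersection graph. For each node $\theta$, choose a vertex $y_\theta$ common to the subgraphs in that clique. For each $i$, the subgraphs $\Delta_{ij}$ with $j\neq i$ all contain $z_i^\Gamma$. Attach a new leaf $i$ to a maximal clique containing them, and put $y_i=z_i^\Gamma$. Let $\Theta$ be the smallest subtree containing the new leaves, and let $h(\theta)$ be the image of $y_\theta$ in $\Lambda$. Condition 1 holds, and $y_\theta\in\Delta_{ij}$ whenever $\theta$ is on the path from $i$ to $j$.

Let $\{\theta,\theta'\}$ and $I$ be as in Condition 2. For all $i\in I$ and $j\notin I$, both $y_\theta$ and $y_{\theta'}$ lie in $\Delta_{ij}$. So their images in $\Lambda_1$ are joined by a walk over $E_{ij}$, and any edge of $\Lambda$ separating these images belongs to $E_{ij}$. Lemma \ref{parity} now gives the required walk. \qed
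\end{proof}

\section{MacWilliams' Extension after Lengthening}\label{ext}

If a vector is encoded by the values of all linear forms on it, as in a simplex code, then every invertible linear map becomes a permutation of coordinates. One would like to take as basic sets the supports of the encoded vectors of weight one, together with their images under the permutations extending local equivalences. The difficulty is that a few of these images may cover the support of a vector of large weight. To prevent this, we repeat each coordinate many times and control how the copies are permuted.

Throughout the construction, $w$ is a weight on $V$ with values in a finite set $R$, and $k\geq2$ is an integer. We write $V^*$ for the space of linear forms on $V$. For each local equivalence $t$, fix $\bar t\in GL(V)$ extending $t$. It need not be an isometry.

Let $\Lambda$ be the following graph. Its vertices are the semiweights on $\F_q^k$ with values in $R$. It has an edge $a=(u,K,u')$ from $u$ to $u'$ for each subspace $K\subset\F_q^k$ such that
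\begin{equation}\label{edge}
u|_K=u'|_K\qquad\text{and}\qquad u^{-1}(0)\cup u'^{-1}(0)\subset K.
\end{equation}
We write $K_a=K$. Let $\Lambda^*$ be the lift given by Proposition \ref{tree}, with fibre $S$, and consider the vector space
\[
\cM=\prod_{\varepsilon}K_{p(\varepsilon)}^{\perp},
\]
where $\varepsilon$ runs over the edges of $\Lambda^*$ and $K^\perp\subset\F_q^k$ is the dual code. Note that $S$ and $\cM$ depend only on $q$, $k$ and $R$.

For $b=(b_1,\ldots,b_k)\in V^k$ and $\lambda\in\F_q^k$, put $\lambda\cdot b=\sum_i\lambda_ib_i$ and $w_b(\lambda)=w(\lambda\cdot b)$. Then $w_b$ is a vertex of $\Lambda$. For a local equivalence $t$, put
\[
K(b,t)=\{\lambda:\lambda\cdot b\in\cC_t\}\qquad\text{and}\qquad a(b,t)=(w_b,K(b,t),w_{\bar tb}),
\]
where $\bar t$ acts on each entry of $b$. Since $t$ preserves weights and $\bar t$ is invertible, $a(b,t)$ is an edge of $\Lambda$. The map $\lambda\mapsto\lambda\cdot b$ embeds $\F_q^k/K(b,t)$ into $V/\cC_t$. Hence, for each $y\in K(b,t)^\perp$, we may fix $\xi=\xi(b,t,y)\in V^*$ such that
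\begin{equation}\label{xi}
\xi|_{\cC_t}=0\qquad\text{and}\qquad(\xi(b_1),\ldots,\xi(b_k))=y.
\end{equation}

The new set of coordinates and the encoder $\iota:V\to\F_q^\Omega$ are
\[
\Omega=V^k\times S\times\cM\times V^*,\qquad \iota(x)_{(b,s,\mu,f)}=f(x).
\]
Thus $\iota$ is injective and
\begin{equation}\label{size}
|\Omega|=|S|\,|\cM|\,|V|^{k+1}.
\end{equation}
For each local equivalence $t$, define $\sigma_t:\Omega\to\Omega$ by
\[
\sigma_t(b,s,\mu,f)=\bigl(\bar tb,\ \pi_a(s),\ \mu,\ (f+\xi)\circ\bar t^{-1}\bigr),
\]
where $a=a(b,t)$, $\varepsilon=(a,s)$ and $\xi=\xi(b,t,\mu_\varepsilon)$. From the image we recover $b$, $s$, $\mu$ and $f$, in this order, so $\sigma_t$ is a permutation. Let $H$ be the group generated by all the $\sigma_t$.

\begin{lemma}\label{extends}
For every local equivalence $t$ and every $x\in\cC_t$, we have $T_{\sigma_t^{-1}}(\iota(x))=\iota(t(x))$.
\end{lemma}

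\begin{proof}
For $\omega=(b,s,\mu,f)$, Equation (\ref{xi}) gives
$\iota(t(x))_{\sigma_t(\omega)}=(f+\xi)(x)=f(x)=\iota(x)_\omega$. \qed
\end{proof}

The next proposition is the main step. It says that the weight still satisfies the triangle inequality when each of $k$ vectors is moved by its own element of $H$, and that an inclusion of supports is enough for this.

\begin{proposition}\label{key}
Let $v_1,\ldots,v_k\in V$ and $g_1,\ldots,g_k\in H$. If
\[
\supp(T_{g_1}\iota(v_1))\subset\bigcup_{i=2}^k\supp(T_{g_i}\iota(v_i)),
\]
then $w(v_1)\leq w(v_2)+\cdots+w(v_k)$.
\end{proposition}

\begin{proof}
Since $H$ is finite, each $g_i$ is a product of generators $\sigma_t$, without inverses. Fix such a product, and let $\bar g_i\in GL(V)$ be the corresponding product of the maps $\bar t$. Put $b_i=\bar g_i^{-1}(v_i)$ and $b=(b_1,\ldots,b_k)$. Fix $s\in S$ and let $z_0=(w_b,s)$.

\smallskip\noindent\emph{Step 1: a linear relation.}
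To a coordinate $(b',s',\mu,f')$ we attach the vertex $(w_{b'},s')$ of $\Lambda^*$ and the vector $(f'(b'_1),\ldots,f'(b'_k))$. When a generator is applied, the vertex moves forward along an edge $\varepsilon$ which does not depend on $(\mu,f')$. By (\ref{xi}), the vector increases by $\mu_\varepsilon$.

Apply the factors of $g_i$, one at a time, to $\omega=(b,s,\mu,f)$. We obtain a walk in $\Lambda^*$, independent of $(\mu,f)$, from $z_0$ to a vertex $z_i$ over $w_{\bar g_ib}$. Let $n_i(\varepsilon)$ be the number of times it uses $\varepsilon$. The $i$-th entry of $\bar g_ib$ is $v_i$. Therefore
\begin{equation}\label{leaf}
p(z_i)(e_i)=w(v_i)
\end{equation}
and
\[
(T_{g_i}\iota(v_i))_\omega=\iota(v_i)_{g_i(\omega)}=f(b_i)+\sum_\varepsilon n_i(\varepsilon)(\mu_\varepsilon)_i=:Y_i(\mu,f).
\]
Each $Y_i$ is a linear form on $\cM\times V^*$. By hypothesis, $Y_1$ vanishes wherever $Y_2,\ldots,Y_k$ all vanish. Hence $\sum_i\lambda_iY_i=0$ for some $\lambda\in\F_q^k$ with $\lambda_1=1$. Letting $f$ and each $\mu_\varepsilon$ vary separately, we get $\lambda\cdot b=0$ and
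\begin{equation}\label{flow}
(\lambda_1n_1(\varepsilon),\ldots,\lambda_kn_k(\varepsilon))\in K_{p(\varepsilon)}\quad\text{for every edge }\varepsilon\text{ of }\Lambda^*.
\end{equation}
Let $\Lambda_0$ be the component of $w_b$ in $\Lambda$. Since $w_b(\lambda)=0$, it follows from (\ref{edge}) that every vertex of $\Lambda_0$ vanishes at $\lambda$, and that $\lambda\in K_a$ for every edge $a$ of $\Lambda_0$.

\smallskip\noindent\emph{Step 2: partial sums.}
For $I\subset[k]$, write $\lambda_I=\sum_{i\in I}\lambda_ie_i$. Suppose that an edge $a$ of $\Lambda_0$ separates $z_i$ from $z_j$ for all $i\in I$ and $j\in[k]\setminus I$. We claim that $\lambda_I\in K_a$.

Delete from $\Lambda^*$ the edges over $a$. Let $\chi$ be $1$ on the components containing some $z_i$ with $i\in I$, and $0$ elsewhere. For an edge $\varepsilon$ from $z$ to $z'$, put $d\chi(\varepsilon)=\chi(z')-\chi(z)$, which is zero unless $p(\varepsilon)=a$. Summing along the walk from $z_0$ to $z_i$ gives
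\[
\chi(z_i)-\chi(z_0)=\sum_{p(\varepsilon)=a}n_i(\varepsilon)\,d\chi(\varepsilon),\qquad i\in[k].
\]
Multiplying the $i$-th equation by $\lambda_i$ and using (\ref{flow}), we find that $\lambda_I-\chi(z_0)\lambda\in K_a$. As $\lambda\in K_a$, the claim follows.

\smallskip\noindent\emph{Step 3: summing along a tree.}
Let $\Theta$ and $h$ be given by Proposition \ref{tree} for $z_1,\ldots,z_k$. All the walks provided by that proposition lie in $\Lambda_0$. Root $\Theta$ at the leaf $1$. For a node $\theta\neq1$, let $\theta^+$ be its parent and $I(\theta)$ the set of leaves equal to or descending from $\theta$. By Step 2, $\lambda_{I(\theta)}\in K_a$ for every edge $a$ of a walk from $h(\theta)$ to $h(\theta^+)$. So (\ref{edge}) gives
\begin{equation}\label{transport}
h(\theta^+)(\lambda_{I(\theta)})=h(\theta)(\lambda_{I(\theta)}).
\end{equation}
We deduce, by induction towards the root, that
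\[
h(\theta)(\lambda_{I(\theta)})\leq\sum_{i\in I(\theta)}w(v_i)\qquad\text{for every }\theta\neq1.
\]
For a leaf, this follows from (\ref{leaf}). For any other node, $\lambda_{I(\theta)}$ is the sum of the vectors $\lambda_{I(\theta')}$ over the children $\theta'$ of $\theta$, and we use the triangle inequality for $h(\theta)$ together with (\ref{transport}).

The only child of the root has $I(\theta)=\{2,\ldots,k\}$. One more application of (\ref{transport}) gives $h(1)(\lambda-e_1)\leq\sum_{i\geq2}w(v_i)$. Since $h(1)(\lambda)=0$, we conclude that
\[
w(v_1)=h(1)(e_1)\leq h(1)(\lambda)+h(1)(\lambda-e_1)\leq\sum_{i=2}^kw(v_i).
\]
\qed
\end{proof}

We can now answer the question of the Introduction.

\begin{theorem}\label{main}
For every $q$ and $\delta\geq1$ there is a constant $c(q,\delta)$ with the following property. Every combinatorial weight of diameter $\delta$ on $\F_q^n$, and more generally every projective one, has an extending lengthening of length
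\[
N\leq c(q,\delta)\,q^{(\delta+1)n},
\]
in which all the extensions can be taken to be permutations of coordinates preserving $\cF'$.
\end{theorem}

\begin{proof}
Let $V=\F_q^n$ and let $w$ be the weight. If $\delta=1$, take $V^*$ as the set of coordinates and as the only basic set, with $\iota(x)_f=f(x)$. The permutation $f\mapsto f\circ\bar t$ then extends $t$.

For $\delta\geq2$, perform the construction with $k=\delta$ and $R=\{0,\ldots,\delta\}$. The bound on $N=|\Omega|$ is (\ref{size}). Let $\cF'$ consist of the sets
\[
\supp(T_g\iota(v)),\qquad g\in H,\quad w(v)=1,
\]
and of the singletons $\{\omega\}$ not contained in any of them. This covering is preserved by $H$, and it remains so when the redundant sets are deleted. By Lemma \ref{extends}, we only need to check that $\iota$ preserves weights.

Let $w(x)=r$. Since $x$ is a sum of $r$ vectors of weight one, $r'=\wt_{\cF'}(\iota(x))$ is at most $r$, and none of the added singletons meets $\supp(\iota(x))$. So this support is covered by $r'$ sets $\supp(T_g\iota(v))$ with $w(v)=1$. If $r'<r$, then $r'\leq k-1$. Apply Proposition \ref{key} to $v_1=x$, with $g_1$ the identity, and to these $r'$ vectors, completed with zero vectors. It gives $r\leq r'$, a contradiction. \qed
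\end{proof}

Every linear form occurs among the coordinates of $\iota$. Hence, after reordering them, $\iota(x)$ is $x$ followed by $N-n$ check symbols. This encoder depends only on $q$, $n$ and $\delta$. All the remaining information about the metric is carried by $\cF'$.

If we give up the bound on the length, the weight need not be projective. The reduction uses an embedding into a projective metric; such embeddings were studied by Riccardi and Sauerbier Couv\'ee \cite{rsc}.

\begin{corollary}
Every integer-valued weight on a finite-dimensional $\F_q$-space has an extending lengthening in which all the extensions can be taken to be permutations of coordinates.
\end{corollary}

\begin{proof}
Let $U=\bigoplus_{0\neq v\in V}\F_q^{w(v)}$, and let $\mathbf{1}_v$ be the all-ones vector of the summand indexed by $v$. Let $V^+$ be the quotient of $V\oplus U$ by the span of the vectors $v-\mathbf{1}_v$. Then $V$ embeds into $V^+$ and $U$ maps onto it. Define $w^+$ on $V^+$ as the least Hamming weight of a preimage in $U$. This weight is projective.

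The preimages of $x\in V$ are the vectors $\sum\alpha_v\mathbf{1}_v$ with $\sum\alpha_vv=x$. Their Hamming weight is $\sum_{\alpha_v\neq0}w(v)\geq w(x)$, with equality for $\mathbf{1}_x$ when $x\neq0$. So $w^+$ extends $w$, and we apply Theorem \ref{main} to $(V^+,w^+)$. \qed
\end{proof}

For real-valued weights, Proposition \ref{key} yields the linear analogue of the Solecki--Vershik theorem.

\begin{theorem}\label{real}
Let $w$ be a weight on a finite-dimensional $\F_q$-space $V$. Then $(V,w)$ embeds linearly and isometrically into a finite-dimensional weighted $\F_q$-space $(V',w')$ so that every local equivalence of $V$ extends to a linear isometry of $V'$.
\end{theorem}

\begin{proof}
We may assume $V\neq0$. Let $\eta$ and $\delta$ be the least and the largest nonzero values of $w$. Perform the construction with an integer $k\geq\max\{2,\delta/\eta\}$, and put $V'=\F_q^\Omega$. Define $w'(y)$ as the minimum of $\delta$ and of the sums $\sum_iw(v_i)$ over all expressions $y=\sum_iT_{g_i}\iota(v_i)$ with $g_i\in H$ and $v_i\in V$. This is an $H$-invariant weight, and $w'(\iota(x))\leq w(x)$.

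An expression of $\iota(x)$ with $\sum_iw(v_i)<w(x)$ would have fewer than $\delta/\eta$, hence at most $k-1$, nonzero terms. Their supports cover that of $\iota(x)$, which contradicts Proposition \ref{key}. So $\iota$ is isometric, and Lemma \ref{extends} provides the extensions. \qed
\end{proof}

\section{The Length of a Lengthening}\label{length}

By Theorem \ref{main}, every covering $\cF$ of $[n]$ has a shortest extending lengthening. Its length $L_q(\cF)$ equals $n$ exactly when $\cF$ satisfies MEP, so it measures the failure of this property. We bound it from below by showing that a short lengthening gives a short description of the covering. We first need a standard doubling argument, in the style of \cite{bs}.

\begin{lemma}\label{few}
If a finite group acts transitively on a set $X$ and $2^r\geq|X|^2$, then it has a transitive subgroup generated by $r$ elements.
\end{lemma}

\begin{proof}
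Suppose that $A\subset X$ misses a proportion $\beta$ of $X$. For a uniformly random group element $g$, the set $A\cup gA$ misses on average a proportion $\beta^2$, so for some $g$ it misses at most that much. Start from a single point and repeat this $r$ times. The proportion missed is at most $(1-1/|X|)^{2^r}\leq e^{-|X|}<1/|X|$, so no point is missed. \qed
\end{proof}

Put $\kappa=\lceil\log_2q\rceil$ and $M=\binom{n}{\lceil n/2\rceil}$.

\begin{proposition}\label{count}
At most $2^{M/2+1}$ coverings $\cF$ of $[n]$ without redundancy satisfy
\[
L_q(\cF)\leq\Bigl(\frac{M}{6\kappa^2}\Bigr)^{1/3}.
\]
\end{proposition}

\begin{proof}
Consider an extending lengthening of $\cF$ of length $N$. Note that $N\geq n$. Let $X$ be the orbit of $\iota(e_1)$ under $GL(N,\cF')_q$. If $\wt_\cF(x)=1$, then $e_1\mapsto x$ is a local equivalence, so $\iota(x)\in X$. Conversely, all elements of $X$ have weight one. Hence $\iota^{-1}(X)$ is the set of vectors of weight one, and $\cF$ is the family of their maximal supports.

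Since $|X|\leq2^{\kappa N}$, Lemma \ref{few} shows that $X$ is the orbit of $\iota(e_1)$ under a group generated by $2\kappa N$ matrices. These matrices and $\iota$ determine $\cF$, and they can be chosen in at most
\[
q^{2\kappa N^3+nN}\leq2^{3\kappa^2N^3}
\]
ways. The sum of these bounds over all $N$ with $3\kappa^2N^3\leq M/2$ is at most $2^{M/2+1}$. \qed
\end{proof}

This proof uses only one-dimensional codes, and it remains valid if the longer space carries an arbitrary weight, as in Theorem \ref{real}. Putting together the two bounds, we obtain our last result.

\begin{theorem}\label{order}
Fix $q$ and let $n\to\infty$.
\begin{enumerate}
\item Almost all coverings of $[n]$ without redundancy, and almost all of those of diameter two, satisfy $L_q(\cF)\geq2^{n/3-O(\log n)}$.
\item For fixed $\delta\geq2$, the maximum of $L_q(\cF)$ over the coverings of $[n]$ of diameter at most $\delta$ is $2^{\Theta(n)}$.
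\end{enumerate}
\end{theorem}

\begin{proof}
For $n\geq2$, fix two sets of size $\lceil n/2\rceil$ whose union is $[n]$. Every family of sets of this size containing both of them is a covering of diameter two without redundancy. There are $2^{M-2}$ such families. So, in either class, the coverings counted in Proposition \ref{count} form a proportion at most $2^{3-M/2}$, which tends to zero. Since $M\geq2^n/(n+1)$, the first assertion follows. Together with Theorem \ref{main}, it gives the second. \qed
\end{proof}

We have not determined the best exponent in Theorem \ref{order}, and our constant $c(q,\delta)$ grows very fast with $\delta$. In particular, the following remains open when the diameter is allowed to grow with $n$.

\begin{question}
Given $q$, is there a polynomial $P$ such that $L_q(\cF)\leq2^{P(n)}$ for every covering $\cF$ of $[n]$?
\end{question}

\end{document}
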